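# Three Cuts per Side: A Short Proof for Voronoi Cell Estimation using Nearest-Neighbor Oracles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many nearest-neighbor queries does it take to measure one Voronoi cell of a hidden planar point set? Dalvi, Kumar, Machanavajjhala, and Rastogi gave a bound of $O(s\log^2(L/\epsilon))$ queries for relative error $\epsilon$, where $s$ is the number of sides of the cell and $L$ is the diameter of the bounding box. We obtain this guarantee from a different algorithm, a plain cutting-plane loop, whose complete analysis takes about half a page. The loop makes at most $3s$ cuts and $O(s\log(L/\epsilon))$ queries.

Here lengths are measured in a unit no larger than the distance $r$ from the cell's object to the closest other object. In arbitrary units, and with $r$ unknown, our bound is $O(s\log(L/(r\epsilon)))$. The original statement leaves the unit unspecified; we show that no deterministic algorithm can avoid a dependence on $r$.

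**Keywords.** Voronoi cell, Nearest-neighbors, Cutting planes, Query complexity

## 1. INTRODUCTION

Suppose that an analyst wants to count the pharmacies in a country and has only a locator page, which reports the pharmacies closest to a given position. A query at a random position returns each pharmacy with probability proportional to the area of its Voronoi cell. The analyst can correct for this bias if the same page can be used to measure that area.

This is the sampling method of Dalvi, Kumar, Machanavajjhala, and Rastogi [4]. Their main theorem [4, Theorem 13] supplies the measurement. It states that their algorithm EDGECHASE finds the area of an $s$-sided cell, with relative error less than $\epsilon$, in $O(s\log^2(L/\epsilon))$ oracle calls.

EDGECHASE walks around the cell and locates its sides and vertices one after another. Our starting point is that the area can be found without locating any of them.

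### 1.1 Main contributions

Our main contribution is a short, self-contained proof of this guarantee (Theorem 4). We maintain a polygon that contains the cell, and stop when a slightly shrunken copy of it fits inside the cell. The error bound is then immediate. The only real step is to bound the number of rounds, and this follows from one inequality about three collinear points.

The proof gives $O(s\log(L/\epsilon))$ calls, which saves a logarithmic factor. It uses only the closest object in each answer, and it does not assume general position.

Our statement differs from that of [4] in two further ways.

- We replace EDGECHASE by another algorithm for the same problem and oracle. We do not analyze EDGECHASE itself.
- We specify the unit of length. Since $L$ is a length and $\epsilon$ is a ratio, the expression $\log(L/\epsilon)$ requires one. We take every other object to be at distance at least 1 from the given object.

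Section 4 gives the bound that holds without this convention. It also shows that, without some such convention, no deterministic algorithm has any bound in terms of $s$, $L$, and $\epsilon$ alone.

### 1.2 Related work

The closest later work is by Liu et al. [9], who give two methods. The first repeatedly queries the vertices of a tentative cell. It is exact and very simple, but its bound is linear in the total number of objects, not in $s$. The second works even when the oracle hides the locations of the objects. It estimates each side by binary searches, at logarithmic cost per side, so a single logarithm already appears there. Its area guarantee also involves the distance to the closest other object. We compare these methods with ours in Section 3.1.

Our loop has a classical form. Searching between an interior and an exterior point, and cutting at the boundary, is the supporting hyperplane method of Veinott [10]. Benson [1] applies this step to the vertices of an outer polytope. Certifying a Voronoi cell by querying its vertices appears in [9] and in Dickerson, Eppstein, and Goodrich [5], who build on Dobkin, Edelsbrunner, and Yap [6]. Cole and Yap [3] determine a convex $s$-gon with $3s$ exact ray probes. What we add is the argument that, once the polygon is shrunk, *inexact* searches hit each side at most three times, even if no cut is a true side.

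Several neighboring problems have also been studied. Goldberg and Kwek [7] learn polytopes with rational coefficients of bounded size from membership queries. Har-Peled, Jones, and Rahul [8] classify $n$ given points in the plane using a separation oracle, within a factor $O(\log^2 n)$ of the optimal number of calls. Recovery of the entire hidden set is treated in [5] and by Black and So [2]. Our proofs use none of these results.

## 2. AREA ESTIMATION

### 2.1 Problem definition

Let $D$ be an unknown finite set of points, called objects, in a known rectangle $\mathbb B$ of diameter $L$. For a query point $x$, the oracle $\Gamma_k$ returns the locations of the $k\ge1$ objects closest to $x$, with ties broken arbitrarily. We write $\mathrm{nn}(x)$ for the closest object returned. The cost of an algorithm is its number of oracle calls.

We are given an object $d\in D$, which we take as the origin. For any other object $e$, let
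$$H_e=\{x: |x|\le|x-e|\}.$$
This is the closed half-plane that contains $d$ and is bounded by the perpendicular bisector of $d$ and $e$. As in [4], the cell of $d$ is restricted to the box:
$$V=\mathrm{vor}(d)=\mathbb B\cap\bigcap_{e\in D\setminus\{d\}}H_e .$$
It is a convex polygon of positive area, and $s$ denotes its number of sides.

PROBLEM 1. *Given $d$, $\mathbb B$, $\epsilon$, and access to $\Gamma_k$, find a number $A$ with $|A-\mathrm{area}(V)|<\epsilon\cdot\mathrm{area}(V)$.*

We may assume $0<\epsilon\le1/2$. Until Section 4, the unit of length is chosen so that
$$L\ge 1\quad\text{and}\quad |e|\ge1\ \text{ for all } e\in D\setminus\{d\}. \tag{U}$$
For example, (U) holds if there are at least two objects and all coordinates are integers. Condition (U) allows the other objects to be arbitrarily close to one another. It also allows $V$ to have arbitrarily short sides and nearly flat angles, and $d$ to lie on the boundary of $\mathbb B$.

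### 2.2 Approach

One call decides whether a point $x\in\mathbb B$ lies in $V$, since this happens exactly when $|x|\le|x-\mathrm{nn}(x)|$. If $x\notin V$, the same call yields the half-plane $H_{\mathrm{nn}(x)}$, which contains $V$ but not $x$. This observation is also made in [4].

We use such half-planes to cut down a polygon $P\supseteq V$. We test the vertices of a shrunken copy of $P$, and when a test fails, we bisect toward the boundary of $V$ before cutting. The bisection makes the cut pass very close to the boundary point it approached. The shrinking keeps all later searches away from that cut. We will see that these two facts leave room for only three searches on each side of $V$.

## 3. VORONOI CELL ESTIMATION

### 3.1 Techniques from literature

This subsection is for comparison and is not needed for the proof.

EDGECHASE finds the direction of each side by a search over angles. Each step of that search runs binary searches over distances and tests the resulting points for collinearity. Each vertex is then computed from the previous one. A full analysis must handle collinearity of approximate points and follow the errors around the polygon; [4] sketches proofs for the two search primitives. The second method of [9] likewise fits lines to approximate boundary points, bounds the error of each line, and converts this to an error in area. In our algorithm every cut is an exact bisector, so there are no such errors to follow.

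The first method of [9] also cuts along exact bisectors. In its basic form, it queries all vertices of the tentative cell, updates the cell, and repeats. However, it does not meet the bound we want, as the following example with $k=1$ shows.

Let $n\ge8$ be a power of two, $R=n^2$, and $\mathbb B=[-R,R]^2$. Besides $d$, place four near objects at $(\pm1,0)$ and $(0,\pm1)$, and $n$ far objects at the angles $2\pi j/n$ on the circle of radius $R$. The corners of $\mathbb B$ reveal four equally spaced far objects.

When $N<n$ equally spaced far objects are known, the tentative vertices have norm $\rho=R/(2\cos(\pi/N))>(R+1)/2$. Each vertex is at distance $R-\rho$ from a new far object, and at distance at least $\rho-1>R-\rho$ from $d$ and the near objects. So the next pass merely doubles $N$. The method therefore makes at least $n=\Theta(\sqrt L)$ calls, although $s=4$.

### 3.2 Our algorithm

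Set
$$\delta=\frac{\epsilon}{4},\qquad \eta=\frac{\delta^2}{2L}.$$
Algorithm 1 stores the oracle's answers, so no point is queried twice.

**Algorithm 1** SHRINKANDCUT

Input: An object $d\in D$, taken as the origin, and a parameter $\epsilon$

Output: Estimate of $\mathrm{area}(V)$

```
1: P ← 𝔹
2: while some vertex v of Q = (1 − 2δ)P lies outside V do
3:     x ← d,  y ← v
4:     bisect [x, y], keeping x ∈ V and y ∉ V, until |x − y| ≤ η
5:     P ← P ∩ H_e, where e = nn(y)
6: end while
7: return area(Q)
```

At all times $P$ is convex and contains $V$, and hence the origin. So $Q\subseteq P\subseteq\mathbb B$, and each membership test takes one call.

Consider the $i$th round of the loop. Its final segment $[x,y]$ contains a boundary point of $V$. Call this point $z_i$, the *hit* of the round; it is used only in the analysis. Let $f_i(p)$ be the distance from a point $p$ to the line bounding the half-plane $H_e$ of this round. On $H_e$, and in particular on $V$, the function $f_i$ is affine and nonnegative.

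LEMMA 2. *We have $f_i(z_i)\le\eta$, and $f_i(z_j)\ge\delta$ for all $j>i$.*

PROOF. In round $i$ we have $x\in H_e$ and $y\notin H_e$. So the line meets the segment $[x,y]$, which contains $z_i$ and has length at most $\eta$. This proves the first claim.

A later hit $z_j$ lies in the polygon $Q$ of round $j$. Hence $z_j=(1-2\delta)p$ for some $p\in H_e$. By (U), $f_i(0)=|e|/2\ge1/2$, and therefore
$$f_i(z_j)=(1-2\delta)f_i(p)+2\delta f_i(0)\ge\delta. \qquad\square$$

LEMMA 3. *Each side of $V$ contains the hits of at most three rounds.*

PROOF. By Lemma 2 and the triangle inequality, the hits of any two rounds are at distance at least $\delta-\eta>\delta/2$.

Suppose that one side contains four hits, and let $z_m$ be the latest of them. Two of the other three lie in the same direction from $z_m$. Name them $z_h$ and $z_i$, with $z_i$ between $z_h$ and $z_m$. Then
$$z_i=(1-t)z_h+tz_m,\qquad\text{where}\quad t=\frac{|z_i-z_h|}{|z_m-z_h|}>\frac{\delta}{2L}.$$
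Since $f_i(z_h)\ge0$ and $m>i$, Lemma 2 gives
$$\eta\ \ge\ f_i(z_i)\ =\ (1-t)f_i(z_h)+tf_i(z_m)\ >\ \frac{\delta}{2L}\cdot\delta\ =\ \eta,$$
a contradiction. □

THEOREM 4. *Let $k\ge1$ and $0<\epsilon\le1/2$, and let the unit of length satisfy (U). If $\mathrm{vor}(d)$ has $s$ sides, then* SHRINKANDCUT *returns its area with relative error less than $\epsilon$, and the number of calls to $\Gamma_k$ is at most*
$$6s\log_2(L/\epsilon)+24s+4\ =\ O(s\log(L/\epsilon)).$$
*In particular, it is $O(s\log^2(L/\epsilon))$.*

PROOF. By Lemma 3, the loop ends after at most $3s$ rounds. All vertices of $Q$ then lie in the convex set $V$, so $Q\subseteq V\subseteq P$. Hence
$$\mathrm{area}(V)\ \ge\ \mathrm{area}(Q)\ =\ (1-\epsilon/2)^2\,\mathrm{area}(P)\ >\ (1-\epsilon)\,\mathrm{area}(V).$$

The box has four vertices and each cut creates at most two new ones, so Step 2 makes at most $4+6s$ calls in total. In each round, Step 4 makes at most
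$$\lceil\log_2(L/\eta)\rceil=\lceil\log_2(32L^2/\epsilon^2)\rceil\le 2\log_2(L/\epsilon)+6$$
calls. Step 5 uses a stored answer. Adding these counts gives the bound. □

## 4. EXTENSIONS

The proof of the main theorem is now complete. This section concerns only the unit of length. We drop (U), assume $|D|\ge2$, and let $r$ be the distance from $d$ to the closest other object.

### 4.1 Working without a known unit

COROLLARY 5. *For every $k\ge1$ and $0<\epsilon\le1/2$, Problem 1 can be solved with $O(s\log(L/(r\epsilon)))$ calls, without prior knowledge of $r$.*

PROOF. If $k\ge2$, one query at $d$ reveals $r$, and we apply Theorem 4 with $r$ as the unit.

If $k=1$, run Algorithm 1 with the units $u_j=L\epsilon^{2^j}$ for $j=0,1,2,\ldots$, until some run finishes. Abandon run $j$ as soon as Step 5 is about to use an object at distance less than $u_j$ from $d$.

Lemmas 2 and 3 need the condition $|e|\ge1$ only for objects actually used in cuts. So run $j$ has at most $3s$ complete rounds and at most one abandoned round. It therefore makes
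$$O\big(s\log(L/(u_j\epsilon))\big)=O\big(s\,2^j\log(1/\epsilon)\big)$$
calls. A run that finishes has $Q\subseteq V\subseteq P$, so its answer is correct.

Let $J$ be the first index with $u_J\le r$. Run $J$, if reached, is not abandoned. Either $J=0$, or $u_{J-1}>r$ and hence $2^J\log(1/\epsilon)<2\log(L/r)$. Summing the costs over $j\le J$ proves the claim. □

### 4.2 A unit is necessary

We now show that the number of calls can be unbounded when $s$, $L$, $\epsilon$, and $k$ are all fixed. Thus the bound of [4] also requires a convention on the scale.

LEMMA 6. *Let $k,M\ge1$, $\mathbb B=[-1,1]^2$, and $\epsilon=1/2$. Every deterministic algorithm for Problem 1 makes at least $\log M/\log(k+3)$ calls on some instance with $s=4$ and $r=4^{-M}/(2k)$.*

PROOF. Let $a_i=4^{-i}$ and $r=a_M/(2k)$. For $1\le m\le M$, let $D_m$ consist of the points on the horizontal axis with coordinates
$$0,-r,\ldots,-kr\qquad\text{and}\qquad a_1,\ldots,a_m .$$
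The oracle breaks ties from left to right. The cell of the origin is $[-r/2,a_m/2]\times[-1,1]$, which has area $a_m+r$. Consecutive areas differ by a factor of at least 3, so no output is correct for two of these instances.

Fix a query, and let $x$ be its first coordinate, which alone determines the ranking of the objects. We count the $a_i$ that can be returned in any of the instances.

- If $a_i>4x$, then $x<(a_i-kr)/2$. All of $0,-r,\ldots,-kr$ are then closer than $a_i$, so $a_i$ is not returned.
- At most two of the $a_i$ satisfy $x\le a_i\le4x$.
- Among the $a_i<x$, only the $k$ largest can be returned, since an instance that contains one $a_i$ contains all larger ones.

This leaves at most $k+2$ candidates. The instances are nested, so the answer is determined by how many candidates belong to $D_m$. Each query thus has at most $k+3$ possible answers, and $q$ adaptive queries distinguish at most $(k+3)^q$ instances. Hence $(k+3)^q\ge M$. □

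## 5. CONCLUSIONS

We gave a short proof that, with the unit of length chosen as in (U), the area of an $s$-sided Voronoi cell can be found to relative error less than $\epsilon$ with $O(s\log(L/\epsilon))$ nearest-neighbor calls. The stopping rule certifies the answer, and the sides of the cell enter only in counting the rounds. For fixed $s=4$, $\epsilon=1/2$, and $k$, Section 4 places the deterministic cost between orders $\log\log(L/r)$ and $\log(L/r)$. We have not tried to close this gap.
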